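# Worst-Case Limits of Source-Network Separation using Gács–Körner Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated memoryless sources $X,Y$ are to be multicast over an acyclic network. Joint source-network codes meet the cut-set bound, whereas separated codes may not. Salamatian, Cohen and Médard showed that separation loses nothing, whatever the network, when the Gács–Körner common part $K$ satisfies $H(K)=I(X;Y)$. We ask how much common information is really needed.

We allow the senders a shared message, let each terminal receive its own description of each source, and require vanishing error. Separation then holds on every feasible network if and only if $H(K)\ge\frac12 I(X;Y)$. More generally, we determine exactly which min-cut values guarantee separation. This gives the worst-case price of separation of every pair of sources in closed form, with supremum $3/2$. For $l\ge3$ sources and one message shared by all senders, separation holds on every feasible network only when the sources are independent given $K$, and the supremum of the price is $l-O(\log l)$. All converses allow nonlinear codes.

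**Index Terms:** Network Coding, Common Information, Slepian–Wolf Coding, Separation

## I. Introduction

Correlated sources can be multicast whenever every cut is large enough for the conditional entropy that must cross it [3], [4]. The codes behind this result mix the sources inside the network, and a terminal needs the source statistics to undo the mixing. A modular design is preferable: the network layer hands each terminal some bits describing each source, and a Slepian–Wolf decoder [8] does the rest.

Such a design is not always possible. Ramamoorthy, Jain, Chou and Effros [2] proved that it is for two sources and two terminals, and gave counterexamples in larger cases. They also introduced the *price of separation*, a multiplicative measure of the gap. Han [3] gave a sufficient condition on the min-cuts. Salamatian, Cohen and Médard [1] moved the constraint from the network to the sources. They extract the Gács–Körner common part $K$ [5] and send it as a message held by both senders. When $H(K)=I(X;Y)$, their scheme works on every feasible network.

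This raises a question that, to our knowledge, has not been studied: *exactly which sources can be separated on every feasible network, and how much do the others lose?* We answer it for a notion of separation that includes both the shared message of [1] and the terminal-dependent descriptions of [2]. Our results concern rates under vanishing error. Unlike the codes of [1], our source codes use random binning, and we make no claim about their complexity.

### A. Main Contribution

Let $a,b,c$ be the smallest min-cuts to a terminal from the first sender, from the second, and from both. We show that these numbers guarantee separation exactly when they satisfy the cut-set bounds and one further inequality, given in Table I. In particular, it is necessary and sufficient for separation on all feasible networks that *half* of the mutual information be common.

| Scheme | Condition, beyond feasibility | Met by all feasible networks iff |
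|---|---|---|
| Han [3] | $a+b\ge H(X,Y)$ | $I(X;Y)=0$ |
| Source decomposition [1] | $a\ge H(X\mid K)$, $b\ge H(Y\mid K)$, $c\ge H(X)+H(Y)-H(K)$ | $H(K)=I(X;Y)$ |
| Theorem 2 (optimal) | $a+b+2c\ge 3H(X,Y)-2H(K)$ | $H(K)\ge\frac12 I(X;Y)$ |

*Table I. Min-cut conditions for the separation of two sources.*

We then consider $l$ sources with one message shared by all senders, as in [1]. For $l\ge3$ the one-half threshold disappears, and conditional independence given $K$ becomes necessary. For nearly identical sources without a common part, the total min-cut that guarantees separation approaches $1+\frac12+\dots+\frac1l$ times the joint entropy. For the worst sources the price is $l-O(\log l)$, which is almost the cost of letting the senders take turns.

## II. Background and Notations

A network $G$ is a finite acyclic directed graph with real capacities $C(e)\ge0$, senders $s_1,\dots,s_l$, and a set of terminals. For $S\subseteq[l]=\{1,\dots,l\}$, let $\rho(S;t)$ be the min-cut from the senders in $S$ to terminal $t$. The *capacity function* is $\rho_G(S)=\min_t\rho(S;t)$. We write $R_t$ for everything $t$ receives.

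Sender $s_i$ observes $X_i^n$, where the tuples $(X_1,\dots,X_l)\sim p$ are i.i.d. over finite alphabets. Every terminal wants all the sources. For $l=2$ we write $X,Y$ and $s_x,s_y$. The *common part* $K$ is the finest random variable that is a function of each $X_i$.

**Definition 1.** The problem $(G,p)$ is *separable* if there is a sequence of codes, indexed by $n$, of the following form.

- Sender $s_i$ maps $X_i^n$ to a private message $W_i$ and a copy $W_{0,i}$ of a shared message. All copies agree with probability tending to one.
- A network code takes the input $(w_0,w_i)$ at $s_i$ and puts at most $nC(e)+o(n)$ bits on edge $e$. For *every* tuple $(w_0,\dots,w_l)$, each terminal $t$ computes a description $f_{t,i}(w_0,w_i)$ for each $i$.
- Terminal $t$ recovers all sources from the descriptions $F_{t,i}=f_{t,i}(W_{0,i},W_i)$, with error probability tending to zero.

All maps are arbitrary. Because the network code must work for every tuple, it cannot rely on any correlation other than the shared message.

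**Definition 2.** The *price of separation* $\lambda^*(p)$ is the infimum of the $\lambda\ge1$ such that every network feasible for $p$ becomes separable when its capacities are multiplied by $\lambda$. Here *feasible* means solvable by a joint code with vanishing error.

Definition 1 does not mention $K$. It enters through the following form of the theorems of Gács and Körner [5] and Witsenhausen [6].

**Lemma 1.** *In Definition 1 we may assume that all $W_{0,i}$ equal one function of $K^n$.*

**Proof:** Let $E_i$ be conditional expectation given $X_i$, acting on $L^2(p)$, and let $T=E_l\cdots E_1$. Then $T$ fixes the functions of $K$ and preserves their orthogonal complement. On that complement its norm is some $\beta<1$, because $\|Tg\|=\|g\|$ forces $g$ to be fixed by every $E_i$. Hence $T^{\otimes n}$ fixes the functions of $K^n$ and has norm at most $\beta$ on their complement.

Let $g_i$ be the indicator vector of $W_{0,i}$. We have $\|g_1-E_i^{\otimes n}g_1\|\le\|g_1-g_i\|\to0$. By telescoping,
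$$(1-\beta)\,\|g_1-\mathbb E[g_1|K^n]\|\le\|g_1-T^{\otimes n}g_1\|\to0 .$$
The square of the norm on the left is $1-\mathbb E\sum_w P(W_{0,1}=w|K^n)^2$. This is at least the error probability of the best guess of $W_{0,1}$ from $K^n$. Replace every copy by that guess. ∎

Our converses run the code on the *decoupled source* $Q=p_K\prod_i p_{X_i|K}$. Under $Q$ the copies still agree, so the $F_{t,i}$ are functions of $R_t$. They are also independent given $K^n$. Each pair $(F_{t,i},K^n)$ has the same law under $p$ and $Q$. Thus Fano's inequality under $p$ gives, under either law and for every $t$,
$$\sum_i H(F_{t,i})\ge nH(X_{[l]})-o(n),\tag{1}$$
$$\sum_i H(F_{t,i}|K^n)\ge nH(X_{[l]}|K)-o(n).\tag{2}$$

Our constructions use the following standard fact.

**Lemma 2 ([7], [4]).** *Consider a network of unit-capacity edges, and messages each held by a set of senders. Let each message enter through a new bottleneck equal to its length, joined to its holders by infinite edges. Over every large enough finite field there is a linear code in which, for every set of messages and every terminal, the rank of the transfer matrix equals the corresponding min-cut.*

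We call such a code *generic*. For real capacities and rates, round down to multiples of a small $\delta$ and use a field of size $2^{\lfloor n\delta\rfloor}$. This changes each rate by $O(\delta)$, which we suppress. Ranks are measured in bits per unit of time.

## III. Separation for Two Sources

### A. Fundamental Limits

**Theorem 1 ([3], [4]).** *The problem $(G,p)$ is feasible if and only if $\rho_G(S)\ge H(X_S|X_{S^c})$ for every nonempty $S\subseteq[l]$.*

For two sources, suppose that
$$\rho_G(s_x)\ge a,\qquad \rho_G(s_y)\ge b,\qquad \rho_G(s_x,s_y)\ge c.\tag{3}$$
Then feasibility is guaranteed by
$$a\ge H(X|Y),\qquad b\ge H(Y|X),\qquad c\ge H(X,Y).\tag{4}$$

### B. Using the Common Information

The scheme below rests on two observations. First, either sender can fill unused capacity with a hash of $K^n$. Second, it can pay to overload the network: terminals that hear mostly one sender gain, although those that hear both lose some dimensions to interference.

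**Coding Scheme 1** (Three phases). Assume $a+b\le c$, and fix $\theta\in[0,\frac13]$.

- Divide time into three phases of relative lengths $\frac{1-\theta}2,\frac{1-\theta}2,\theta$.
- Use private messages $(w_1,w_2)$ of rates $(c-b,\,b)$ in the first phase, $(a,\,c-a)$ in the second, and $(c-b,\,c-a)$ in the third. In every phase use a shared message $w_0$ of rate $\max_t\rho(s_x,s_y;t)$.
- In each phase let $w_0,w_1,w_2$ be fresh, independent, uniformly random functions of $k^n,x^n,y^n$, and send them with a generic code.
- A terminal receives $z=A_0w_0+A_1w_1+A_2w_2$. With $V_i$ the column space of $A_i$, it outputs $z \bmod V_2$ and $z\bmod V_1$.

The first output is a function of $(w_0,w_1)$ and the second is a function of $(w_0,w_2)$, for all message values. So the scheme has the form required by Definition 1. The next theorem shows that no separated scheme has a better guarantee.

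**Theorem 2.** *Let $0\le a,b\le c$. Every network satisfying (3) is separable for $p_{X,Y}$ if and only if (4) holds and*
$$a+b+2c\ \ge\ 3H(X,Y)-2H(K).\tag{5}$$

The theorem is about what the capacity function guarantees. A particular network may violate (5) and still be separable, for instance when it has only two terminals [2]. We prove sufficiency here and necessity in Section III-C.

**Proof of sufficiency:** If $a+b>c$, decrease $a$ and $b$ until $a+b=c$ while keeping (4). This is possible since $H(X|Y)+H(Y|X)\le c$, and (5) still holds. So let
$$D=c-a-b\ge0,\qquad \gamma=c-H(X,Y)\ge0,\qquad \kappa=H(K).$$
Then (5) reads $D\le3\gamma+2\kappa$. Take $\theta=\gamma/(3\gamma+2\kappa)$, or $\theta=0$ if the denominator vanishes. This gives
$$\theta\le\tfrac{1-\theta}2,\qquad \theta D\le\gamma,\qquad \tfrac{1-\theta}2D\le\gamma+\kappa.\tag{6}$$

Fix a terminal, with min-cuts $\rho_x,\rho_y,\rho$ from $s_x$, from $s_y$ and from both. Put
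$$u=\min(\rho_x,c-b),\qquad v=\min(\rho_y,c-a),\qquad \xi=u+v-c.$$
Then $u\ge a$, $v\ge b$ and $\xi\le D$. Also $\xi\ge0$. This is clear if $u=c-b$ or $v=c-a$, and otherwise $u+v=\rho_x+\rho_y\ge\rho\ge c$.

The two outputs together are equivalent to $z\bmod(V_1\cap V_2)$. Let $d_1,d_2,d_{12},d_{012}$ be the ranks of this linear map restricted to $w_1$, to $w_2$, to $(w_1,w_2)$, and to all three messages. By Lemma 2, $\dim V_i$ is the smaller of the rate of $w_i$ and its sender's min-cut. Moreover $\dim(V_1+V_2)=\min(\rho,\dim V_1+\dim V_2)$, and $z$ has rank $\rho$. Thus $V_1\cap V_2=0$ in the first two phases. In the third it has dimension $\sigma=(u+v-\rho)^+\le\xi$. The ranks are:

| Phase | $d_1$ | $d_2$ | $d_{12}$ | $d_{012}$ |
|---|---|---|---|---|
| 1 | $u$ | $b$ | $u+b$ | $\rho$ |
| 2 | $a$ | $v$ | $a+v$ | $\rho$ |
| 3 | $u-\sigma$ | $v-\sigma$ | $u+v-2\sigma$ | $\rho-\sigma$ |

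Write $\bar d$ for time averages. Since $u-\sigma\ge c-v\ge a$, we have $\bar d_1\ge H(X|Y)$. Likewise $\bar d_2\ge H(Y|X)$. By (6),
$$\bar d_{12}\ge c-\tfrac{1-\theta}2(D-\xi)-\theta\xi\ge c-\tfrac{1-\theta}2D\ge H(X,Y|K),$$
$$\bar d_{012}\ge c-\theta D\ge H(X,Y).$$

Run the network for $n(1+\tau)$ time units. The decoder looks for the unique strongly typical pair consistent with its descriptions. A competing pair is of one of four kinds:

- it differs from the true pair only in $x^n$;
- it differs only in $y^n$;
- it differs in both, but not in $k^n$;
- it differs in $k^n$, and hence in both.

Up to the typicality slack, the numbers of competitors have exponents at most $H(X|Y)$, $H(Y|X)$, $H(X,Y|K)$ and $H(X,Y)$. When one of these entropies is zero, there is no competitor of that kind.

The differences of the affected messages are independent and uniform. So a competitor is consistent with probability $2^{-n(1+\tau)\bar d}$, where $\bar d$ is $\bar d_1,\bar d_2,\bar d_{12},\bar d_{012}$ respectively. With slack and rounding small relative to $\tau$, a union bound over competitors and terminals gives vanishing error. Fix a good binning and let $\tau\to0$ slowly. ∎

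### C. Networks that Force Mixing

For the converse we build a network in which some terminals need the edges to carry $X$, others need the same edges to carry $Y$, and a third group suffers from the mixture. The difficulty is that a code might align the interference seen by the third group.

The next lemma rules this out. It compares correlated and independent sampling of a submodular function. The general correlation gap bound [9] loses a factor $e/(e-1)$, which is too much here. A Lindeberg-type replacement gives a lower-order loss when there are many identically distributed batches.

**Lemma 3.** *Let $f$ be a monotone submodular function on the subsets of a finite set, with $f(\emptyset)=0$ and $f\le1$ on singletons. Let $B$ be a random $L$-tuple of elements, and let $B^*$ have the same marginals but independent entries. Let $\Phi(u,v)$ be the mean of $f$ on the union of $u$ copies of $B$ and $v$ copies of $B^*$, all independent. Then*
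$$\Phi(m,0)\le\Phi(0,m)+3L\sqrt m .$$

**Proof:** For $v\ge1$ let $\Gamma(u,v)=\Phi(u,v)-\Phi(u,v-1)\in[0,L]$. Let $\Delta_j$ be the mean gain from adding a fresh sample of the $j$th marginal to the union defining $\Phi(u,v)$. Submodularity gives
$$\Phi(u+1,v)-\Phi(u,v)\le\sum_j\Delta_j\le\Gamma(u,v).$$
For the second inequality, insert the last copy of $B^*$ one entry at a time. Its $j$th entry is independent of the set it joins, and that set is contained in the full union, so its mean gain is at least $\Delta_j$. It follows that
$$\Phi(u+1,v)-\Phi(u,v+1)\le\Gamma(u,v)-\Gamma(u,v+1).$$
Put $w=\lceil\sqrt m\,\rceil$ and $\Psi(u)=\frac1w\sum_{j=1}^w\Phi(u,m-u+j)$. For $u<m$, the last inequality telescopes over $j$ to give $\Psi(u+1)-\Psi(u)\le L/w$. Hence
$$\Phi(m,0)\le\Psi(m)\le\Psi(0)+mL/w\le\Phi(0,m)+wL+mL/w,$$
which proves the claim. ∎

We define the network for $l\ge2$ senders, since Section IV needs it too. It is a multi-sender variant of the combination network [10].

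**Definition 3** (Grid). Fix $c>0$ and an integer $m\ge2$. Put $M=m^l$ and $N=lM^3$. All edges below have capacity $c/M$.

- Sender $s_i$ feeds $N$ relays $(i,1),\dots,(i,N)$.
- Each *cell* $z\in[N]^l$ has a mixing node, fed by the relays $(i,z_i)$ for $i\in[l]$. It has a single outgoing edge, which leads to an outlet.
- A terminal *attached* to a set $B$ of cells has an edge from the outlet of each cell in $B$. We write $Z_B$ for the signals leaving the mixing nodes of $B$.

For nonempty $S\subseteq[l]$, an *$S$-pattern* is a set of $M$ cells taking $M$ distinct values in each coordinate in $S$, and at most $m$ values in each other coordinate.

A terminal attached to an $S$-pattern has min-cut at least $c$ from each sender in $S$. We will add further edges only from senders directly to terminals.

**Lemma 4.** *For every $\eta>0$ there are $m$ and distributions $\mu_S$ on $S$-patterns with the following property. Take any sequence of codes on the grid, with inputs $X_i^n$ independent given a variable $K^n$ that is a function of each of them. Put*
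$$g(S)=\mathbb E_{\mu_S}H(Z_B|K^n,X^n_{S^c}),\qquad g(\emptyset)=0 .$$
*Then for large $n$:*

1. *$\mathbb E_{\mu_S}H(Z_B|K^n,X^n_{S^c},X_i^n)\ge g(S\setminus i)-n\eta$ for every $i\in S$.*
2. *For every $S$-pattern $B$, the signal $Z_B$ is a function of $X_S^n$ and of some function $C_B$ of $X^n_{S^c}$ with $H(C_B)\le n\eta$.*

**Proof:** For part 2, let $C_B$ be the signals that senders outside $S$ send to the relays feeding $B$. They occupy at most $lm$ edges, of total capacity at most $lc/m$.

For part 1, draw $M$ cells indexed by $\omega\in[m]^l$ as follows. For each $j\notin S$, draw a pool $\pi_j(1),\dots,\pi_j(m)$ of independent uniform values in $[N]$, and give cell $\omega$ the $j$th coordinate $\pi_j(\omega_j)$. Draw all coordinates in $S$ independently and uniformly. The result is an $S$-pattern except with probability at most $lM^2/N=1/M$. Let $\mu_S$ be its law conditioned on being one. The conditioning changes each mean entropy by at most $nc/M+o(n)$.

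The claim is trivial for $|S|=1$. Otherwise fix the pools outside $S$, and split the cells into $m$ batches of size $L=M/m$ according to $\omega_i$. In the unconditioned construction for $S\setminus i$, the batches are i.i.d. In the one for $S$, they are i.i.d. with the same marginals and independent entries.

The function $B\mapsto H(Z_B|K^n,X^n_{S^c},X^n_i)$ is monotone and submodular, and is at most $nc/M+o(n)$ on singletons. By Lemma 3, its mean under the first construction exceeds its mean under the second by at most $3nc/\sqrt m+o(n)$. Taking $m$ large proves both parts. ∎

**Lemma 5.** *Let $0\le a,b\le c$, $c>0$ and $\eta>0$. There is a two-sender network satisfying (3) with the following property. For any sequence of codes with inputs as in Lemma 4, there are terminals $t_0,t_1,t_2$ such that*
$$I(R_{t_0};X^n)+I(R_{t_0};Y^n)+H(R_{t_1}|K^n)+H(R_{t_2}|K^n)\le n(a+b+2c+4\eta)+o(n).\tag{7}$$

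**Proof:** Take the grid of Lemma 4 with $l=2$, and attach a terminal to every pattern. Give each $\{x\}$-pattern terminal a direct edge of capacity $b$ from $s_y$. Give each $\{y\}$-pattern terminal one of capacity $a$ from $s_x$. Then (3) holds.

For an $\{x,y\}$-pattern we have $I(R_t;X^n)\le H(Z_B)-H(Z_B|X^n)$, and similarly for $Y^n$. Part 1 of Lemma 4 gives
$$\mathbb E_{\mu_{\{x,y\}}}\big[I(R_t;X^n)+I(R_t;Y^n)\big]\le2nc-g(\{x\})-g(\{y\})+2n\eta+o(n).$$

For an $\{x\}$-pattern, $Z_B$ is independent of $Y^n$ given $(K^n,C_B)$. So $H(Z_B|K^n,C_B)=H(Z_B|Y^n)$, and part 2 gives
$$\mathbb E_{\mu_{\{x\}}}H(R_t|K^n)\le nb+g(\{x\})+n\eta+o(n).$$
Symmetrically,
$$\mathbb E_{\mu_{\{y\}}}H(R_t|K^n)\le na+g(\{y\})+n\eta+o(n).$$
Add the three bounds, and choose in each family a terminal whose value is at most the mean. ∎

**Proof of necessity in Theorem 2:** Take one terminal with direct edges of capacities $(a,c)$ from $(s_x,s_y)$, and one with capacities $(c,b)$. Put a third behind a single edge of capacity $c$, which both senders feed at capacity $c$. This network meets (3) with equality, so Theorem 1 gives (4).

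If $c=0$, then (5) follows from (4). Otherwise take a separated code for the network of Lemma 5 and run it under $Q$. For every terminal,
$$H(F_{t,x})\le I(R_t;X^n),\qquad H(F_{t,y})\le I(R_t;Y^n),$$
$$H(F_{t,x}|K^n)+H(F_{t,y}|K^n)=H(F_{t,x},F_{t,y}|K^n)\le H(R_t|K^n).$$
By (1) and (2), the left side of (7) is at least $nH(X,Y)+2nH(X,Y|K)-o(n)$. Since $\eta$ is arbitrary, (5) follows. ∎

**Corollary 1.** *If $H(X,Y)>0$, then*
$$\lambda^*(p_{X,Y})=\max\left\{1,\ \frac{3H(X,Y)-2H(K)}{3H(X,Y)-I(X;Y)}\right\}.$$
*The supremum of $\lambda^*$ over pairs of sources is $3/2$. Every feasible network is separable if and only if $H(K)\ge\frac12I(X;Y)$.*

**Proof:** The feasible networks scaled by $\lambda$ are those satisfying (3) with $(a,b,c)=\lambda\,(H(X|Y),H(Y|X),H(X,Y))$. For these values $a+b+2c=\lambda\,(3H(X,Y)-I(X;Y))$. Theorem 2 now gives the formula and the last claim.

Since $I(X;Y)\le H(X,Y)$, we have $\lambda^*\le3/2$. Let $X$ be a uniform bit, and let $Y$ be $X$ flipped with probability $\epsilon\in(0,\frac12)$. Then $\lambda^*=(3+3h(\epsilon))/(2+4h(\epsilon))$, where $h$ is the binary entropy. This tends to $3/2$ as $\epsilon\to0$. ∎

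**Example:** The joint distribution tabulated in Section II of [1] has $H(K)=h(1/3)>0.91$ and $0<I(X;Y|K)\le H(X|K)\le2/3$. Thus $H(K)<I(X;Y)<2H(K)$. Source decomposition fails for it on some feasible networks, while Coding Scheme 1 succeeds on all of them.

### D. Comparison with Earlier Notions of Separation

The threshold one half needs both features of Definition 1.

Suppose first that there is no shared message, as in [2]. Both parts of the proof of Theorem 2 then go through with $K$ replaced by a constant. So *every* dependent pair of sources fails to separate on some feasible network.

Suppose instead that all terminals must receive the same descriptions $F_x,F_y$, as in [1] and [3]. Take two terminals with direct edges whose capacities are the two Slepian–Wolf corner points. Under $Q$, one of them gives $H(F_x|K^n)=H(F_x|Y^n)\le nH(X|Y)+o(n)$, and the other gives the symmetric bound. Then (2) forces $H(K)=I(X;Y)$. So the sufficient condition of [1] is also necessary within that class of schemes.

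## IV. From Two Sources to $l$ Sources

### A. Separation on Every Network

With three or more senders, a terminal may already learn $K$ from a third party. The common part is then useless as a filler for the other two.

**Theorem 3.** *Let $l\ge3$. Every feasible network is separable, in the sense of Definition 1, if and only if $X_1,\dots,X_l$ are independent given $K$.*

**Proof:** Suppose they are independent given $K$. Following [1], send messages of rates $H(K)$ and $H(X_i|K)$. For proper $S$ we have $\sum_{i\in S}H(X_i|K)=H(X_S|X_{S^c})$, and all the rates sum to $H(X_{[l]})$. So on a feasible network a generic code delivers all the messages.

Now suppose they are not. We claim that $I(X_i;X_j|X_S)>0$ for some $i\ne j$ and some *nonempty* $S$ containing neither. This is a double Markovity argument [11]. If the claim fails, the chain rule gives $I(X_i;X_{[l]\setminus i}|X_j)=0$ for all $j\ne i$. So the conditional law $\pi$ of $X_i$ given all other sources is a function of each $X_j$ with $j\ne i$. For distinct $j,k\ne i$ we then have $H(\pi|X_i)\le I(X_j;X_k|X_i)=0$. Hence $\pi$ is a function of $K$. As $i$ is arbitrary, the sources are independent given $K$, a contradiction.

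Relabel so that $I(X_1;X_2|X_S)>0$, and let $J$ be the set of remaining indices. Put
$$a=H(X_1|X_2,X_S),\quad b=H(X_2|X_1,X_S),\quad c=H(X_1,X_2|X_S),$$
so that $a+b<c$. Connect $s_1,s_2$ by the network of Lemma 5, with $4\eta<c-a-b$. Give every terminal a direct edge from every other sender $s_j$. Its capacity is $H(X_j)$ for $j\in S$, and $c_j=H(X_j|X_S,X_1,X_2,X_{J\cap[j-1]})$ for $j\in J$. The chain rule in the order $S,\{1,2\},J$ shows that this network satisfies Theorem 1.

Suppose it is separable. For $j\in J$, under $Q$,
$$H(F_{t,j}|K^n)=H(F_{t,j}|X^n_{[l]\setminus j})\le nc_j+o(n).$$
Since $X_S$ determines $K$, Fano's inequality under $p$, conditioned on $X_S^n$, gives
$$\sum_{j\notin S}H(F_{t,j}|K^n)\ge n\Big(c+\sum_{j\in J}c_j\Big)-o(n).$$
Therefore, at every terminal,
$$H(F_{t,1}|K^n)+H(F_{t,2}|K^n)\ge nc-o(n).\tag{8}$$

Let $R'_t$ be the part of $R_t$ coming from the two-sender network. Under $Q$, the other sources are independent of $(X_1^n,X_2^n)$ given $K^n$. So $F_{t,1}$ and $F_{t,2}$ are functions of $(R'_t,K^n)$. The left side of (8) is thus at most $H(R_t'|K^n)$. It is also at most
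$$\sum_{i=1,2}I(R'_t;X_i^n|K^n)\le\sum_{i=1,2}I(R'_t;X_i^n).$$
Now (7) gives $3c\le a+b+2c+4\eta$, a contradiction. ∎

### B. Nearly Identical Sources

Storage of several versions of one file is a motivating example in [1]. For such sources the constant $3/2$ generalizes to $h_l=1+\frac12+\dots+\frac1l$.

**Coding Scheme 2** (Harmonic time sharing).

- Give each nonempty $S\subseteq[l]$ a phase of relative length $\big(h_l\,|S|\binom l{|S|}\big)^{-1}$.
- In that phase only the senders in $S$ transmit. They send fresh random bin indices, of rate exceeding all min-cuts, with a generic code.
- For each $i\in S$, a terminal outputs its received vector modulo the column spaces of the other senders.

In phase $S$ the description of sender $i$ has rank $\rho(S;t)-\rho(S\setminus i;t)$. Its time average $r_i$ is $1/h_l$ times the Shapley value [12] of $i$ in the game $\rho(\cdot\,;t)$.

**Theorem 4.** *Let $l\ge2$, $\epsilon=\max_{i\ne j}H(X_i|X_j)$ and $a=lh_l\epsilon$. Let $c^*$ be the infimum of the $c>0$ such that every network with $\rho_G(s_i)\ge a$ for all $i$ and $\rho_G([l])\ge c$ is separable. Then*
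$$h_l\big(H(X_{[l]}|K)-l^2a\big)\le c^*\le h_l\,H(X_{[l]}).$$

Joint codes need only $c=H(X_{[l]})$. So when $K$ is constant and $\epsilon/H(X_{[l]})\to0$, separation costs exactly the factor $h_l$ in the limit.

**Proof:** Let $\bar\rho_j$ be the average of $\rho(S;t)$ over $|S|=j$. Coding Scheme 2 achieves
$$\sum_i r_i=\sum_{j=1}^l\frac{j(\bar\rho_j-\bar\rho_{j-1})}{j\,h_l}=\frac{\rho([l];t)}{h_l}.$$
The singleton phases alone give $r_i\ge a/(lh_l)=\epsilon$, while $H(X_U|X_{U^c})\le|U|\epsilon$ for proper $U$. So the rates lie in the Slepian–Wolf region when $c\ge h_lH(X_{[l]})$. A competitor that differs exactly in the sources of $U$ has collision exponent $\sum_{i\in U}r_i$, and decoding succeeds as in Theorem 2.

For the lower bound, attach a terminal to every pattern of the grid of Lemma 4. Give each terminal a direct edge of capacity $a$ from every sender. Run a separated code under $Q$, and omit $o(n)$ terms. At the terminal of an $S$-pattern $B$, part 2 of Lemma 4 gives
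$$\sum_{i\notin S}H(F_{t,i}|K^n)\le H(R_t|X_S^n)\le n\big((l-|S|)a+\eta\big).$$
For $i\in S$,
$$H(F_{t,i}|K^n)\le I(R_t;X_i^n|K^n,X^n_{S^c})\le I(Z_B;X_i^n|K^n,X^n_{S^c})+n|S|a .$$
Average over $\mu_S$, and apply (2) and part 1 of Lemma 4:
$$n\big(H(X_{[l]}|K)-l^2a-(l+1)\eta\big)\le\sum_{i\in S}\big(g(S)-g(S\setminus i)\big).$$
Averaged over $|S|=j$, the right side is $j(\bar g_j-\bar g_{j-1})$. Divide by $j$ and sum over $j$. The right side becomes $g([l])\le nc$. Let $\eta\to0$. ∎

### C. Arbitrary Sources

Letting the senders take turns costs a factor $l$. This elementary bound is asymptotically the best possible.

**Theorem 5.** *The supremum of $\lambda^*(p)$ over $l$-source distributions is at most $l$ and at least $l-O(\log l)$. The lower bound holds even for distributions of full support, where no two senders have a common part.*

**Proof:** Scale a feasible network by $l$ and let each sender transmit bin indices alone for a fraction $1/l$ of the time. Terminal $t$ obtains the rates $\rho(s_i;t)$. These lie in the Slepian–Wolf region because min-cuts are subadditive.

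For the lower bound let $q=\lceil2\log_2l\rceil$ and $r=l-q$, with $l$ large. Take $r$ *data senders* and $q$ *helpers*. Choose distinct sets $S_1,\dots,S_r$ of $\lfloor q/2\rfloor$ helpers each. Data sender $k$ observes an independent uniform bit $V_k$. Helper $j$ observes a copy of $V_k$ for each $k$ with $j\notin S_k$, and each copy is flipped independently with probability $\epsilon\in(0,\frac12)$.

The helpers in $S_k$ see no copy of $V_k$, but together they see a copy of every other bit. Hence $\zeta=\max_kH(X_{[l]}|V_k,X_{S_k})$ tends to zero with $\epsilon$.

The data senders feed one node through unit edges. That node has a single outgoing unit edge, with signal $Z$, whose head has unit edges to terminals $t_1,\dots,t_r$. Terminal $t_k$ also has an edge of capacity $r$ from each helper in $S_k$, and one of capacity $\zeta$ from every sender. It can receive a flow of $1$ from data sender $k$, of $r$ from each helper in $S_k$, and of $\zeta$ from every other sender. These rates lie in the Slepian–Wolf region, so the network is feasible.

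Suppose it is separable after scaling by $\lambda$. Under $p$, the bit $V_k$ is independent of the other data bits and the helpers in $S_k$, taken together. So Fano's inequality gives
$$n-o(n)\le H(F_{t_k,k})+\sum_{\text{helpers }j\notin S_k}H(F_{t_k,j}).$$
Under $Q$ all senders are independent. Up to $o(n)$, each helper term is then at most $n\lambda\zeta$, and $H(F_{t_k,k})\le I(Z;V_k^n)+nr\lambda\zeta$. Independence also gives $\sum_kI(Z;V_k^n)\le H(Z)\le n\lambda+o(n)$. Summing over $k$ yields $r(1-l\lambda\zeta)\le\lambda$. Hence $\lambda^*\ge r/(1+rl\zeta)$, which tends to $r$ as $\epsilon\to0$. ∎

## V. Final Remarks

For two sources, one inequality beyond the cut-set bounds describes what min-cuts can guarantee about separation. Half of the mutual information must be common for separation to be free on every network, and a factor $3/2$ in capacity always suffices. Neither statement extends to many sources.

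Three questions remain open. Our converse networks are large, and we do not know the price for a fixed number of terminals. For $l\ge3$, Theorem 3 does not cover messages shared by proper subsets of the senders, an extension suggested in [1]. Finally, it would be useful to replace the random bins of Coding Scheme 1 by structured codes with fast decoders.
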